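# The Least Bias of Similarity Estimators Using Samples under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing large sets is costly, and a common shortcut is to keep from each set only the $k$ elements with the largest hash values. Martínez, Viola and Wang showed that, with a fully random hash function, such samples give asymptotically unbiased estimates of seven similarity measures. We replace full randomness by $d$-wise independence and determine how fast the bias can vanish. We assume that the cardinalities in the denominator of the measure are at least a small fixed fraction of $|A\cup B|$; this is no restriction for Jaccard and Sørensen-Dice. For all seven measures and $2\le d\le ck$, with $c>0$ a constant, the least bias that a function of the two samples can guarantee over all $d$-wise independent hash functions is $(\Theta(d/k))^{\lfloor d/2\rfloor}$. An explicit estimator attains this rate. For $d\ge4$, its root mean square error is at most $1+\varepsilon$ times the first-order standard deviation of the uncorrected estimator, plus $\mathcal O_\varepsilon(1/k)$. With a fully random hash function the bias drops to $e^{-\Omega(k)}$, and for four of the measures no estimator has a faster than exponential rate.

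## Introduction

Let $\mathsf S_A$ and $\mathsf S_B$ consist of the elements of $A$ and $B$ with the largest values of a hash function $h$. Martínez, Viola and Wang [10] cut both samples at a common threshold and evaluate a similarity measure $\sigma$ on what remains. For seven measures, their main theorem says that this *plug-in* estimator is asymptotically unbiased, with variance $\sigma(1-\sigma)\,\mathcal O(1/k)$ for samples of size $k$. It treats $h$ as fully random and gives no rate for the bias. Three questions remain:

- How small can the bias be made from the same samples?
- How much randomness must $h$ have?
- Does a smaller bias force a larger variance?

Earlier answers mostly concern the Jaccard index $J$. Broder's estimator [3] is exactly unbiased when $h$ is fully random. Feigenblat, Porat and Shiftan [5] showed that its bias vanishes under 8-wise independence, and Thorup [13] obtained expected error $\mathcal O(\sqrt{J/k})$ under pairwise independence. These results control the bias through the error, so they give order $k^{-1/2}$.

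Much smaller bias was known with more independence. Making the single extreme element uniform up to a factor $1\pm\eta$ takes $\Theta(\log(1/\eta))$-wise independence [6, 12]. Chen, Huang, Li and Wang [4] recently proved that doing so for the whole sample takes $\Theta(k+\log(1/\eta))$-wise independence.

We keep the samples and change the estimator. When the denominators of $\sigma$ are comparable to $|A\cup B|$, pairwise independence gives bias $\mathcal O(1/k)$, 4-wise independence gives $\mathcal O(1/k^2)$, and so on down to $e^{-\Omega(k)}$ (Theorem 1). For each fixed $d$, no estimator guarantees a better order (Theorem 2). In contrast, the plug-in estimator of the strictly concave Sørensen-Dice index $2J/(1+J)$ has bias of order $1/k$ even with a fully random $h$.

Several ingredients are borrowed. The reduction to fixed thresholds follows Thorup [13]. Bias correction by Taylor series is classical for independent observations [7, 14]. Smoothing a function so that a Taylor expansion handles limited independence is an idea used by Kane, Nelson and Woodruff [8]. Our lower bound uses moment matching and linear programming duality, as in [2, 11].

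## Applications

The following consequences hold for all pairs of sets in the case of Jaccard and Sørensen-Dice. For the other measures they need the condition on denominators above.

- **Repeated estimates.** Averaging over independent hash functions reduces the variance but not the bias. For fixed $d$, our bias is small enough for averaging to remain useful up to order $k^{2\lfloor d/2\rfloor-1}$ repetitions.
- **Short seeds.** On a finite domain $\mathcal U$, for any fixed $\gamma$, one random polynomial of constant degree gives bias $\mathcal O(k^{-\gamma})$. It takes $\mathcal O(\log|\mathcal U|)$ random bits.
- **Stored samples.** Nothing has to be resampled, because the correction is applied when two samples are compared.
- **Samples that grow with the set.** In Affirmative Sampling [9], the size of the sample depends on $h$. Corollary 3 bounds the mean square error for the six bounded measures under any such dependence.

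## A Few Technicalities

A function $h:\mathcal U\to[0,1]$ is *$d$-wise independent* if its values at any $d$ or fewer distinct points are independent and uniform. Throughout, $d\ge2$ and $r=\lfloor d/2\rfloor$.

The sets $A,B$ are finite and nonempty. The sample $\mathsf S_A$ holds the $k_A$ elements of $A$ with the largest hash values, together with those values; it holds all of $A$ if $|A|<k_A$. We define $\mathsf S_B$ likewise and put $k=\min(k_A,k_B)$. An *estimator* is a function of the two samples. It is not told $|A|$ or $|B|$.

We write $\|Z\|_m=\mathbb E\{|Z|^m\}^{1/m}$. A sum $N$ of $2m$-wise independent indicators with mean $\mu$ satisfies
$$\|N-\mu\|_{2m}\le C(\sqrt{m\mu}+m) \tag{1}$$
with $C$ absolute. Indeed, this moment is the same as for independent indicators, where (1) follows from Bernstein's inequality (see also [1]).

**The measures.** Call $A\setminus B$, $B\setminus A$ and $A\cap B$ classes 1, 2 and 3. Let $\mathbf n=(n_1,n_2,n_3)$ be their sizes and let $n=|A\cup B|$. Each measure is a homogeneous function of degree zero, evaluated at $\mathbf n$. Writing $a=x_1+x_3$, $b=x_2+x_3$ and $u=x_1+x_2+x_3$, we attach to each measure a set $\mathcal L$ of linear forms.

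| Measure | $\sigma(x)$ | $\mathcal L$ |
|---|---|---|
| Jaccard | $x_3/u$ | $u$ |
| Sørensen-Dice | $2x_3/(a+b)$ | $u$ |
| Containment | $x_3/a$ | $a$ |
| Cosine | $x_3/\sqrt{ab}$ | $a,b$ |
| Kulczynski 2 | $(x_3/a+x_3/b)/2$ | $a,b$ |
| Correlation | $x_3^2/(ab)$ | $a,b$ |
| Kulczynski 1 | $x_3/(x_1+x_2)$ | $x_1+x_2$ |

A bare $\sigma$ means $\sigma(\mathbf n)$. With $\pi=\mathbf n/n$, put
$$\beta=\min_{L\in\mathcal L}L(\pi),\qquad v=\sum_{i=1}^3\pi_i\,(\partial_i\sigma(\pi))^2,\qquad p_*=\min\Big(\frac{k_A}{|A|},\frac{k_B}{|B|}\Big),\qquad K=p_*n\ge k.$$
Thus $\beta=1$ for the first two measures. For large sets, $K$ is the typical number of elements left after cutting both samples at a common threshold. The quantity $v/K$ is the first-order (delta-method) variance of the plug-in estimator on $K$ independent draws from $A\cup B$.

Kulczynski 1 is unbounded, so for this measure we fix $H\ge1$ and assume $\sigma\le H$. We also fix $0<\varepsilon\le1/2$. From now on, $C$ denotes constants that depend only on $\varepsilon$ and $H$ and may change from line to line.

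**Levels.** Let $\delta\in(\varepsilon/4,\varepsilon/2]$ be a power of two. List the numbers $2^{-i}(1+m\delta)$, for integers $i\ge1$ and $1\le m\le1/\delta$, as $1=p_0>p_1>\cdots$. Then
$$1-\delta\le p_j/p_{j-1}\le1-\delta/2.$$

At *level* $j\ge1$ we use a vector $X=(X_1,\dots,X_6)$. For $i\le3$, the entry $X_i$ counts the elements of class $i$ with hash value at least $1-p_j$, and $X_{i+3}$ counts those with hash value at least $1-p_{j-1}$. Its mean is $\xi=(p_j\mathbf n,\,p_{j-1}\mathbf n)$. We suppress $j$ in $X$ and $\xi$.

**A smooth choice of level.** Fix a nonincreasing $C^3$ piecewise polynomial $\theta_*$ that drops from 1 to 0 on $[1-3\delta/4,\,1-\delta/4]$. Let $\theta=\theta_**\psi$, where $\psi(y)$ is the probability density proportional to $(1-(4y/\delta)^2)_+^{2r}$. Then $\theta$ is nonincreasing and of class $C^{2r}$. It equals 1 on $(-\infty,1-\delta]$ and 0 on $[1,\infty)$.

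For $x\in\mathbb R^6$ define
$$w(x)=\theta\Big(\frac{x_1+x_3}{k_A}\Big)\theta\Big(\frac{x_2+x_3}{k_B}\Big)-\theta\Big(\frac{x_4+x_6}{k_A}\Big)\theta\Big(\frac{x_5+x_6}{k_B}\Big),$$
$$F(x)=w(x)\,\sigma(x)\prod_{L\in\mathcal L}\big(1-\theta(L(x)/\lambda)\big).$$
Here $\sigma$ and $L$ read only $x_1,x_2,x_3$, and $F=0$ wherever the product vanishes. The weight $w$ favours levels at which a sample is almost exhausted. The product keeps $F$ away from the singularities of $\sigma$.

We take $\lambda=k/(8(1+H))$ for Kulczynski 1 and $\lambda=C_1r$ otherwise, where $C_1\ge4$ is a constant chosen in Lemma 3. In the upper bounds we assume $\beta k\ge Cr$ with $C$ large. Since $\beta=1/(1+\sigma)$ for Kulczynski 1, in every case
$$C_1r\le\lambda\le\beta k/8. \tag{2}$$

Put $(k_1,\dots,k_6)=(k_A,k_B,k,k_A,k_B,k)$. Let $s_i(x)$ be the minimum of $k_i$ and of the values $L(x)$ over the forms $L\in\mathcal L$ that involve $x_i$. Finally, let $\Gamma_\ell=\ell^{\ell/2}r^{(\ell-2)_+/2}$, with $\Gamma_0=1$. We use multi-index notation.

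**Lemma 1.** *Let $x\ge0$ satisfy $x_3\le3k$ and $\min_{L\in\mathcal L}L(x)\ge\lambda/2$. For $G\in\{w,\sigma,F\}$ and $|\alpha|=\ell\le2r$,*
$$|\partial^\alpha G(x)|\le C^{\ell+1}\,\Gamma_\ell\,s(x)^{-\alpha},$$
*where $C$ does not depend on $C_1$.*

*Proof.* We first show that $|\theta^{(\ell)}|\le C^\ell\Gamma_\ell$. For $\ell\le3$, put the derivatives on $\theta_*$. For $\ell\ge4$, write $\theta^{(\ell)}=\theta_*'''*\psi^{(m)}$ with $m=\ell-3$. If $z=y+\mathrm it$ is within distance $\frac14\sqrt{m/r}$ of $[-1,1]$, then $y^2\le2$ and
$$|1-z^2|^2=(1-y^2)^2+2t^2(1+y^2)+t^4\le1+7t^2.$$
Hence $|1-z^2|^{2r}\le e^m$. Cauchy's estimate bounds the $m$th derivative of $(1-y^2)^{2r}$ on $[-1,1]$ by $(4e)^m(mr)^{m/2}$. Normalizing $\psi$ costs a factor $C\sqrt r$, and rescaling costs $C^m$. This gives the bound on $\theta^{(\ell)}$.

Each factor $\theta(\cdot)$ in $w$ therefore satisfies the inequality of the lemma. So does each factor $1-\theta(L(x)/\lambda)$: its derivatives vanish unless $L(x)\le\lambda$, and then $s_i(x)\le\lambda$ for every variable of $L$.

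Next consider the complex polydisc $|z_i-x_i|\le s_i(x)/8$. On it, each linear form in a denominator of $\sigma$ has real part at least half its value at $x$. Also $|z_3|\le\frac98L(x)$ for all $L\in\mathcal L$, except for Kulczynski 1, where $|z_3|\le4k\le64(1+H)L(x)$. So $\sigma$ is holomorphic and bounded by $C$ there. Cauchy's estimate gives the claim for $\sigma$, since $\alpha!\le\ell^\ell\le C^\ell\Gamma_\ell$.

The Leibniz rule and $\Gamma_i\Gamma_m\le\Gamma_{i+m}$ now give the claim for $w$ and $F$. ∎

**Correcting the bias.** At level $j$, write $p=p_j$ and $p'=p_{j-1}$. For $i\le3$ put
$$U_i=1+\frac{e^{p'z_{i+3}}-1}{p'},\qquad V_i=U_i+e^{p'z_{i+3}}\,\frac{e^{pz_i}-1}{p}.$$
Define random coefficients $q_\alpha$ and a linear operator $\mathcal D$ by
$$\sum_\alpha q_\alpha z^\alpha=e^{-z\cdot X}\prod_{i=1}^3U_i^{X_{i+3}-X_i}V_i^{X_i},\qquad \mathcal DG=\sum_{|\alpha|<2r}q_\alpha\,\partial^\alpha G(X). \tag{3}$$

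**Lemma 2.** *If $h$ is $d$-wise independent, then $\mathbb E\{\mathcal DT\}=T(\xi)$ for every polynomial $T$ of degree less than $2r$. Moreover $q_0=1$, $q_\alpha=0$ for $|\alpha|=1$, and for $2\le|\alpha|=\ell<2r$,*
$$|q_\alpha|\le C^\ell\,\ell^{-\ell/2}\prod_{i=1}^6(X_i+2r)^{\alpha_i/2}.$$

*Proof.* Give an element $e$ of class $i$ the factor $W_e=V_i$ if $h(e)\ge1-p$, the factor $W_e=U_i$ if $1-p'\le h(e)<1-p$, and $W_e=1$ otherwise. Then $W_e(0)=1$ and
$$\mathbb E\{W_e\}=1-p'+p'U_i+p(V_i-U_i)=e^{pz_i+p'z_{i+3}}.$$
For $|\gamma|<2r$, equation (3) gives $\mathcal Dx^\gamma=\gamma!\,[z^\gamma]\prod_eW_e$. This coefficient is a sum of terms, each depending on at most $|\gamma|$ hash values. Its expectation is therefore the same as under full independence, namely $\gamma!\,[z^\gamma]e^{z\cdot\xi}=\xi^\gamma$.

On the unit polydisc, uniformly in $p,p'\in(0,1]$,
$$U_ie^{-z_{i+3}}=1+\mathcal O(|z_{i+3}|^2),\qquad V_ie^{-z_i-z_{i+3}}=1+\mathcal O(|z_i|^2+|z_{i+3}|^2).$$
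So the series in (3) has constant term 1, no linear terms, and modulus at most $\exp(C\sum_iX_i|z_i|^2)$. Apply Cauchy's estimate with radii $\sqrt{\ell/(X_i+2r)}$. ∎

**The estimator.** If $|\mathsf S_A|<k_A$ and $|\mathsf S_B|<k_B$, both sets are known and we return $\hat\sigma=\sigma$. Otherwise we return
$$\hat\sigma=\sum_{j\ge1}Y_j,\qquad\text{where } Y_j=\mathcal DF\text{ at level }j.$$
This value is not clipped to the range of $\sigma$. Call level $j$ *active* if both of the following hold:

1. $X_1+X_3<k_A$ and $X_2+X_3<k_B$;
2. $X_4+X_6>(1-\delta)k_A$ or $X_5+X_6>(1-\delta)k_B$.

Almost surely, only finitely many levels are active.

**Lemma 3.** *Each $Y_j$ is a function of the samples, and $Y_j=w(X)=0$ at inactive levels. If $C_1$ is large enough, then $|Y_j|\le C$ always, and*
$$|Y_j-F(X)|\le\frac C{\min_is_i(X)}\quad\text{whenever }\min_{L\in\mathcal L}L(X)\ge\lambda/2.$$

*Proof.* At an inactive level, $w$ and its derivatives vanish at $X$, because $X_{i+3}\ge X_i$.

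The samples show whether condition 1 holds. If it does, they contain every element of $A$ and of $B$ with hash value at least $1-p_j$, so they determine $X_1,X_2,X_3$. In the same way they show whether
$$X_4+X_6<k_A\quad\text{and}\quad X_5+X_6<k_B, \tag{4}$$
and if so they determine $X_4,X_5,X_6$. If (4) fails, the second product in $w$ vanishes at $X$ with its derivatives. Then only terms with $\alpha_4=\alpha_5=\alpha_6=0$ remain in $\mathcal DF$, and these do not depend on $X_4,X_5,X_6$.

If $\min L(X)<\lambda/2$, then $F$ vanishes near $X$ and $Y_j=0$. Otherwise $s_*=\min_is_i(X)\ge\lambda/2\ge2r$. In a nonzero term of $\mathcal DF$, each $i$ with $\alpha_i>0$ has $X_i\le s_i(X)$, by condition 1 or by (4). There are at most $6^\ell$ multi-indices of order $\ell$, so Lemmas 1 and 2 give
$$|Y_j-F(X)|\le\sum_{\ell\ge2}C^\ell\,r^{(\ell-2)/2}s_*^{-\ell/2}.$$
Since $s_*\ge C_1r/2$, this is at most $C/s_*$ for large $C_1$. Finally, $|F(X)|\le C$ at an active level by Lemma 1. ∎

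**Matching moments.** The last lemma serves the lower bound, and its constants are absolute. For a measure $\nu$, write $\nu(Q)$ for the integral of $Q$.

**Lemma 4.** *There are constants $C_0,c>0$ with the following property. Let $3\le d=2r+1\le k+1$, $\mu=C_0k$ and $t=\mu/M\le1/4$. Say that a measure on $\{0,\dots,M\}$ matches if its moments of orders $0,\dots,d$ are those of $\mathrm{Bin}(M,t)$.*

*(i) Some probability law supported on $\{k,\dots,M\}$ matches.*

*(ii) Let $\gamma=(cr/k)^r$. For every mixture $\nu$ of the laws $\mathrm{Bin}(m,t)$, $0\le m\le M$, there is a nonnegative measure $\omega$ such that $\omega+\gamma\nu$ matches.*

*Proof.* Let $N=I_1+\dots+I_M$, with independent indicators of mean $t$. The Krawtchouk polynomials are defined by
$$\sum_\ell P_\ell(N)z^\ell=\prod_{e=1}^M\big(1+z(I_e-t)\big).$$
They are orthogonal, $P_\ell$ has degree $\ell$, and
$$\|P_\ell\|_2^2=\binom M\ell(t(1-t))^\ell\ge\Big(\frac{\mu}{2\ell}\Big)^\ell.$$

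For $|z|\le1$ we have $\mathbb E\{|1+z(I_e-t)|^4\}\le1+11t|z|^2$. Cauchy's formula on $|z|=\sqrt{\ell/\mu}$ and Minkowski's inequality then give $\|P_\ell\|_4\le C^\ell\|P_\ell\|_2$ for $1\le\ell\le d$. Expanding in this basis, every polynomial $Q$ of degree at most $d$ satisfies $\|Q\|_4\le C^d\|Q\|_2$. Hölder's inequality $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$ yields
$$\|Q\|_2\le C^d\|Q\|_1. \tag{5}$$

We use Farkas' lemma in the following form. A linear functional on polynomials of degree at most $d$ is given by a nonnegative measure on a finite set $S$ if it is nonnegative on every such polynomial that is nonnegative on $S$.

(i) Suppose $Q\ge0$ on $\{k,\dots,M\}$. Then
$$\mathbb E\{Q(N)\}\ge\|Q\|_1-2\|Q\|_2\,\mathbb P\{N<k\}^{1/2}.$$
For large $C_0$ this is nonnegative, by (5) and the Chernoff bound $\mathbb P\{N<k\}\le e^{-\mu/8}$.

(ii) By the generating function, the mean of $P_\ell$ is $\binom{M-m}\ell(-t)^\ell$ under $\mathrm{Bin}(m,t)$, and $\binom M\ell(t'-t)^\ell$ under $\nu'=\mathrm{Bin}(M,t')$. Since $d$ is odd, we can choose $t'\in[t,2t]$ with $(\nu+\nu')(P_d)=0$. For $\ell\le2r$,
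$$|(\nu+\nu')(P_\ell)|\le2\binom M\ell t^\ell\le2\,(e^2\mu/r)^r\,\|P_\ell\|_2.$$
Together with (5), this gives
$$(\nu+\nu')(Q)\le(Ck/r)^r\,\mathbb E\{Q(N)\}$$
whenever $Q\ge0$ on $\{0,\dots,M\}$. For small $c$, the functional $Q\mapsto\mathbb E\{Q(N)\}-\gamma(\nu+\nu')(Q)$ is thus given by a nonnegative measure $\omega_0$. Take $\omega=\omega_0+\gamma\nu'$. ∎

## Results

**Theorem 1.** *There is a constant $C=C(\varepsilon,H)$ with the following property. Let $\sigma$ be any of the seven measures, let $h$ be $d$-wise independent with $d\ge2$, and let $r=\lfloor d/2\rfloor$. Suppose that $\beta k\ge Cr$, and that $\sigma\le H$ in the case of Kulczynski 1. Then*
$$\big|\mathbb E\{\hat\sigma\}-\sigma\big|\le\Big(\frac{Cr}{\beta k}\Big)^{r}\qquad\text{and}\qquad\|\hat\sigma-\sigma\|_2\le\frac C{\sqrt{\beta k}}.$$
*If $d\ge4$, then moreover*
$$\|\hat\sigma-\sigma\|_2\le(1+\varepsilon)\sqrt{\frac vK}+\frac C{\beta k}.$$
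*Here $v\le8\sigma(1-\sigma)/\beta$ for the six bounded measures, and $v=\sigma(1+\sigma)^2$ for Kulczynski 1.*

For the bounded measures and $d\ge4$, this gives $\mathbb V\{\hat\sigma\}\le C\sigma(1-\sigma)/(\beta k)$ as soon as $\sigma(1-\sigma)\beta k\ge1$. That is the form of the variance bound in [10], with the dependence on the proportions made explicit.

*Proof.* We may assume that $|A|\ge k_A$ or $|B|\ge k_B$, since otherwise $\hat\sigma$ is exact. Put $\kappa=\beta k$ and $\rho_j=p_j/p_*$. Then $p_j|A|\le\rho_jk_A$ and $p_j|B|\le\rho_jk_B$, with equality in at least one of the two.

Let $w_j=w(X)$ and $\bar w_j=w(\xi)$ at level $j$. Both sequences are nonnegative, and both sums telescope:
$$\sum_{j\ge1}w_j=\sum_{j\ge1}\bar w_j=1.$$
Also, $\bar w_j>0$ forces $(1-\delta)^2<\rho_j<1$. Call $j$ *near* if $1/4\le\rho_j\le2$, and *far* otherwise. There are at most $C$ near levels, and $\bar w_j=0$ at far levels.

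*Far levels.* Put $\zeta_j=\min(\rho_j,1/\rho_j)$, so that $\sum_j\zeta_j^{1/2}\le C$. We claim that for far $j$ and integers $1\le m\le r$,
$$\mathbb P\{j\text{ is active}\}\le(Cm\zeta_j/k)^m. \tag{6}$$

If $\rho_j>2$, condition 1 requires a count with mean at least $\rho_jk$ to fall below half its mean. Then (6) follows from (1) and Markov's inequality.

If $\rho_j<1/4$, the count $N=X_4+X_6$ has mean $\mu\le\frac43\rho_jk_A\le k_A/3$. We have
$$\mathbb P\{N>3k_A/4\}\le(Cm\mu/k_A^2)^m.$$
For $\mu\ge m$ this follows from (1). For $\mu<m$ it follows from $\mathbb E\{N(N-1)\cdots(N-2m+1)\}\le\mu^{2m}$ and $2m\le k_A/4$. The same argument applies to $B$, so condition 2 gives (6).

*Near levels.* Fix a near level and write $s=s(\xi)$. Then $\xi_i\le3s_i$, $s_i\ge\kappa/4$, and $L(\xi)\ge\kappa/4\ge2\lambda$ for all $L\in\mathcal L$. In particular $F(\xi)=\bar w_j\sigma$. Define
$$\Delta=\sum_{i=1}^6\frac{|X_i-\xi_i|}{s_i},\qquad R=\Delta+\sqrt{r/\kappa}.$$
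By (1),
$$\|\Delta\|_{2m}\le C\sqrt{m/\kappa}\qquad(1\le m\le r). \tag{7}$$
We have $(X_i+2r)/s_i^2\le C(1+\Delta)/\kappa$, and $\ell!\,\ell^{-\ell/2}\le(2r)^{\ell/2}$ for $\ell<2r$. So Lemma 2 gives
$$\sum_{|\alpha|=\ell}|q_\alpha|\,s^{-\alpha}\le\frac{\big(C\sqrt{r(1+\Delta)/\kappa}\big)^\ell}{\ell!}\le\frac{(CR)^\ell}{\ell!}. \tag{8}$$

Let $T$ be the Taylor polynomial of $F$ at $\xi$ of degree $2r-1$. We claim that, for every outcome of $h$,
$$|\mathcal DF-\mathcal DT|\le(CR)^{2r}. \tag{9}$$

Suppose first that $\Delta\le1/2$. Every point $x$ of the segment from $\xi$ to $X$ then satisfies $L(x)\ge L(\xi)/2\ge\lambda$, $s_i(x)\ge s_i/2$ and $x_3\le3k$. So Lemma 1 applies along the segment. As $\Gamma_\ell\le(2r)^\ell$, Taylor's theorem gives, for $|\alpha|=\ell<2r$,
$$|\partial^\alpha(F-T)(X)|\le(Cr)^{2r}\,s^{-\alpha}\,\frac{\Delta^{2r-\ell}}{(2r-\ell)!}.$$
By (8) and the binomial theorem,
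$$|\mathcal D(F-T)|\le(Cr)^{2r}\,\frac{(CR+\Delta)^{2r}}{(2r)!},$$
which proves (9) in this case.

Suppose now that $\Delta>1/2$, so that $2R>1$. Lemma 1 at $\xi$ gives
$$|\partial^\alpha T(X)|\le Cs^{-\alpha}\sum_{m<2r-\ell}(Cr)^{\ell+m}\frac{\Delta^m}{m!}.$$
Hence, by (8),
$$|\mathcal DT|\le C\sum_{i<2r}\frac{(CrR)^i}{i!}\le C(2R)^{2r}e^{Cr}.$$
Since $|\mathcal DF|\le C$ by Lemma 3, (9) holds again.

*The bias.* Lemma 2 gives $\mathbb E\{\mathcal DT\}=T(\xi)=\bar w_j\sigma$. By (7) and (9), each near level satisfies
$$|\mathbb E\{Y_j\}-\bar w_j\sigma|\le(Cr/\kappa)^r.$$
By Lemma 3 and (6) with $m=r$, the sum of $\mathbb E\{|Y_j|\}$ over the far levels is at most $(Cr/k)^r$. Summing over all levels proves the bias bound.

*The mean square error.* We have $\hat\sigma-\sigma=\sum_j(Y_j-w_j\sigma)$. Each summand is bounded by $C$ and vanishes at inactive levels. By (6) and Minkowski's inequality, the far levels contribute at most $C/\sqrt k$ in $L^2$, and at most $C/k$ if $r\ge2$.

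At a near level, let
$$\Lambda_j=\sum_{i\le3}\partial_i\sigma(\xi)(X_i-\xi_i),$$
so that $|\Lambda_j|\le C\Delta$. If $\Delta\le1/2$, then $F(X)=w_j\sigma(X)$, and Lemmas 1 and 3 give
$$|Y_j-w_j\sigma(X)|\le C/\kappa,\qquad|\sigma(X)-\sigma-\Lambda_j|\le C\Delta^2,\qquad|w_j-\bar w_j|\le C\Delta.$$
If $\Delta>1/2$, we use $|Y_j-w_j\sigma|\le C$. In both cases,
$$|Y_j-w_j\sigma-\bar w_j\Lambda_j|\le C\big(\min(\Delta,\Delta^2)+1/\kappa\big).$$

Now (7) with $m=1$ gives $\|\hat\sigma-\sigma\|_2\le C/\sqrt\kappa$. If $r\ge2$, then (7) with $m=2$ gives
$$\|\hat\sigma-\sigma\|_2\le\sum_{j\text{ near}}\bar w_j\|\Lambda_j\|_2+C/\kappa.$$
Pairwise independence and homogeneity give $\|\Lambda_j\|_2^2=(1-p_j)\,v/(\rho_jK)$. When $\bar w_j>0$, it follows that
$$\|\Lambda_j\|_2\le(1-\delta)^{-1}\sqrt{v/K}\le(1+\varepsilon)\sqrt{v/K}.$$

*The value of $v$.* For Kulczynski 1 this is a direct computation. For the other measures, $|\partial_i\sigma(\pi)|\le2/\beta$. Put $E=\pi_3\,\partial_3\sigma(\pi)$. Each measure is nondecreasing in $x_3$ and nonincreasing in $x_1,x_2$, so Euler's identity gives $\sum_i\pi_i|\partial_i\sigma(\pi)|=2E$. Thus $v\le4E/\beta$. With $P=n_3/|A|$ and $Q=n_3/|B|$, the value of $E$ is:

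- $\sigma(1-\sigma)$ for Jaccard, Sørensen-Dice and containment;
- $\sigma\,(1-(P+Q)/2)\le\sigma(1-\sigma)$ for cosine;
- $(P(1-P)+Q(1-Q))/2\le\sigma(1-\sigma)$ for Kulczynski 2;
- $\sigma\,(2-P-Q)\le2\sigma(1-\sigma)$ for correlation. ∎

Real-valued hashes are not needed when $\mathcal U$ is finite. Levels with $p_j<k/(4|\mathcal U|)$ are far, and replacing their $Y_j$ by zero preserves every bound above. The remaining counts depend only on the first $\log_2|\mathcal U|+\mathcal O(\log(1/\varepsilon))$ bits of each hash value. Hence $h$ may be a random polynomial of degree less than $d$ over a binary field with that many bits, with ties broken arbitrarily.

The next theorem shows that the rate of Theorem 1 is the right one. Here $\mathcal U$ is infinite, and an estimator with no expectation is considered to have infinite bias.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k_A=k_B=k\ge2$, and let $\Phi$ be any estimator.*

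*(a) For each of the seven measures and each $2\le d\le k$, there are sets $A,B$ and a $d$-wise independent $h$ such that*
$$|\mathbb E\{\Phi\}-\sigma|\ge(cr/k)^r,\qquad r=\lfloor d/2\rfloor.$$

*(b) For Sørensen-Dice, cosine, correlation and Kulczynski 1, with $h$ fully random, there are sets $A,B$ such that $|\mathbb E\{\Phi\}-\sigma|\ge c^k$.*

*In both parts the sets can be taken arbitrarily large, with $\beta\ge1/2$ and $\sigma\le1$.*

*Proof.* (a) It suffices to treat $d=2r+1\le k+1$. Let $M$ be any sufficiently large multiple of $d+1$, and take $t$ and $\gamma\le1$ from Lemma 4. We use pairs with $\mathbf n=(m,M,M)$, $0\le m\le M$. Suppose that the bias is at most $\eta$ for all these pairs and all $d$-wise independent hash functions.

We hash the three classes independently of one another. For each class, draw a count from a prescribed law and choose a uniformly random subset of that size. Give its elements independent uniform values in $[1-t,1]$, and give the rest of the class independent uniform values in $[0,1-t)$. Elements outside $A\cup B$ receive independent uniform values.

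Suppose each prescribed law has the same first $d$ moments as the binomial law of its class. By factorial moments, any $i\le d$ given elements of the class all land in $[1-t,1]$ with probability $t^i$. Hence $h$ is $d$-wise independent.

Use the binomial law for class 2 and the law of Lemma 4(i) for class 3. Then both samples always lie in $[1-t,1]$. Fix $B$, $A\cap B$ and a pool of $M$ further elements, and let $A\setminus B$ be a uniformly random $m$-subset of the pool.

Given that the count for class 1 equals $i$, its elements in $[1-t,1]$ form a uniform $i$-subset of the pool. So the conditional mean $G(i)$ of $\Phi$ depends neither on $m$ nor on the law of that count. With $f(y)=\sigma(y,1,1)$, we obtain
$$|\nu(G)-f(m/M)|\le\eta \tag{10}$$
for every law $\nu$ on $\{0,\dots,m\}$ with the same first $d$ moments as $\mathrm{Bin}(m,t)$.

Define probability laws $\nu_+$ and $\nu_-$ by summing
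$$2^{-d}\binom{d+1}j\,\mathrm{Bin}\Big(\frac{jM}{d+1},\,t\Big)$$
over the even and the odd $j\in\{0,\dots,d+1\}$, respectively. A moment of order at most $d$ of $\mathrm{Bin}(m,t)$ is a polynomial of degree at most $d$ in $m$. So $\nu_+$ and $\nu_-$ share these moments.

Take $\omega$ from Lemma 4(ii) for $\nu_+$. Then both $\omega+\gamma\nu_+$ and $\omega+\gamma\nu_-$ match, and (10) with $m=M$ gives
$$|\nu_+(G)-\nu_-(G)|\le2\eta/\gamma.$$
On the other hand, apply (10) to each binomial component of $\nu_\pm$. The mean value theorem for finite differences gives, for some $y\in[0,1]$,
$$|\nu_+(G)-\nu_-(G)|\ge2^{-d}(d+1)^{-(d+1)}\,|f^{(d+1)}(y)|-2\eta.$$

For all seven measures, $f(y)$ is a constant plus $a_0(y+a_1)^{-a_2}$, where $a_0\ge1/2$, $1\le a_1\le3$ and $a_2\in\{1/2,1\}$. Therefore $|f^{(d+1)}(y)|\ge(d+1)!\,8^{-d-2}$. Combining the two inequalities gives $4\eta/\gamma\ge c_1^{\,r}$ for an absolute $c_1>0$. This proves (a).

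(b) Put $g=k+1$, let $M$ be a multiple of $g$, and fix $A\cup B$ of size $n=4M$. For $n_1,n_2\in[M,2M]$, assign its elements uniformly at random to classes of sizes $n_1$, $n_2$ and $n-n_1-n_2$.

Condition on $h$, and read the classes in decreasing order of hash value until both $A$ and $B$ have at least $k$ elements. This prefix determines both samples. A given prefix with class counts $(i_1,i_2,i_3)$ has probability
$$\frac{(n_1)_{i_1}\,(n_2)_{i_2}\,(n-n_1-n_2)_{i_3}}{(n)_{i_1+i_2+i_3}},$$
where $(x)_i$ is the falling factorial.

At the stopping point, $i_1+i_3=k$ or $i_2+i_3=k$. The probability is a polynomial of degree $k$ in $n_1$ in the first case, and in $n_2$ in the second. Hence $\mathbb E\{\Phi\}$ is annihilated by the mixed finite difference of order $g$ in each of $n_1,n_2$, with step $M/g$. If the bias is always at most $\eta$, the same difference of $\sigma$ is at most $4^g\eta$ in absolute value.

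In the variables $a=1-n_2/n$ and $b=1-n_1/n$, which range over $[1/2,3/4]$, the four measures are
$$2-\frac2{a+b},\qquad\sqrt{\frac ab}+\sqrt{\frac ba}-\frac1{\sqrt{ab}},\qquad\frac{(a+b-1)^2}{ab},\qquad\frac1{2-a-b}-1.$$
Each satisfies $|\partial_a^g\partial_b^g\sigma|\ge c_2^{\,g}(g!)^2$ on this square, for an absolute $c_2>0$. For cosine this holds because the three terms contribute with the same sign. For correlation, only the term $1/(ab)$ contributes.

The mixed difference is thus at least $(4g)^{-2g}c_2^{\,g}(g!)^2$ in absolute value. This gives $\eta\ge c^k$. ∎

Fix $0<\beta_0\le1/2$ and consider the pairs with $\beta\ge\beta_0$, taking $H=1/\beta_0$. The two theorems show that the least worst-case bias is $(\Theta(d/k))^{\lfloor d/2\rfloor}$ for $2\le d\le ck$, with constants depending on $\beta_0$. If $h$ is fully random, we may choose $r=\lfloor\beta_0k/(eC)\rfloor$ in Theorem 1, and the bias is at most $e^{-r}$. For the four measures of Theorem 2(b), the least worst-case bias is then $e^{-\Theta(k)}$.

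We finish with random sample sizes. If they are independent of $h$, Theorem 1 applies conditionally on them. If they depend on $h$, the following bound remains.

**Corollary 3.** *Let $\sigma$ be one of the six bounded measures, and let $h$ be $d$-wise independent with $d\in\{2,4\}$. Let the sample sizes be chosen by any rule, and put $N=\min(|\mathsf S_A|,|\mathsf S_B|)\ge1$. Compute $\hat\sigma$ with $k_A=k_B=2^{\lfloor\log_2N\rfloor}$, and clip it to $[0,1]$ to obtain $\tilde\sigma$. Then, for every $k_0\ge C/\beta$,*
$$\mathbb E\{(\tilde\sigma-\sigma)^2\}\le\mathbb P\{N<k_0\}+\begin{cases}\dfrac C{\beta k_0}&\text{if }d=2,\\[2ex]\dfrac{C\sigma(1-\sigma)}{\beta k_0}+\dfrac C{(\beta k_0)^2}&\text{if }d=4.\end{cases}$$
*In particular, under pairwise independence, the bias and the variance tend to zero whenever $\beta N\to\infty$ in probability.*

*Proof.* If $N<k_0$, the squared error is at most 1. Otherwise it is at most the sum of the squared errors of $\hat\sigma$ over all powers of two $k>k_0/2$. Apply Theorem 1 to each term and sum the geometric series. ∎

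## Conclusions

Asymptotically unbiased similarity estimation does not need a fully random hash function. When the denominators of the measure are a fixed fraction of the union, pairwise independence suffices. Every two further degrees of independence gain another factor of order $d/k$ in the bias, up to $d$ of order $k$, and no estimator can guarantee more. From 4-wise independence on, the leading term of the standard deviation is within a factor $1+\varepsilon$ of the plug-in value.

The sharp bias bound is proved for sample sizes that do not depend on $h$; for other sizes we bound only the mean square error. The variance bound carries an additive term of order $(\beta k)^{-2}$, which matters when $\sigma(1-\sigma)<1/(\beta k)$. The lower bound of Theorem 2(a) concerns guarantees over all $d$-wise independent functions, so particular hash families may do better. It would be interesting to find the least bias under limited independence for the Simpson and Braun-Blanquet indices, which are not smooth at $|A|=|B|$.

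## References

[1] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *Proc. FOCS*, 1994.

[2] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

[3] A. Z. Broder. On the resemblance and containment of documents. In *Proc. Compression and Complexity of Sequences*, pages 21–29, 1997.

[4] X. Chen, S. Huang, X. Li, and H. Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

[5] G. Feigenblat, E. Porat, and A. Shiftan. $d$-$k$-min-wise independent family of hash functions. *Journal of Computer and System Sciences*, 2017.

[6] P. Indyk. A small approximately min-wise independent family of hash functions. *Journal of Algorithms*, 2001.

[7] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183, 2017.

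[8] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *Proc. SODA*, 2010.

[9] J. Lumbroso and C. Martínez. Affirmative sampling: Theory and applications. In *Proc. AofA*, LIPIcs 225, pages 12:1–12:17, 2022.

[10] C. Martínez, A. Viola, and J. Wang. Unbiased similarity estimators using samples. *SISAP*, A Coruña, 2023.

[11] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.

[12] M. Pătraşcu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ACM Transactions on Algorithms*, 2016.

[13] M. Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. In *Proc. STOC*, 2013. arXiv:1303.5479.

[14] C. S. Withers and S. Nadarajah. Nonparametric estimates of low bias. arXiv:1008.0127, 2010.
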